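# Low rank approximation in polar geometries: How many poles are good?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical rank of a function in polar coordinates is studied as the pole moves. Let $\sigma_j(f;b)$ be the weighted singular values of $f$ on the unit disk centered at $b$. If $f\in L^4(\mathbb R^2)$ has no frequencies below $\lambda\ge2$, we prove that $\int\sum_j\sigma_j(f;b)^4\,db\le C\lambda^{-1}(\log\lambda)^3\|f\|_4^4$. For such a function with $\|f\|_4\le1$, the poles about which rank $K$ captures a fixed amount of energy therefore occupy an area $O(K(\log\lambda)^3/\lambda)$. Apart from the logarithms, this is sharp for all $1\le K\le\lambda$. We deduce an inverse theorem for low rank approximation. For $f\in C^\alpha$ and almost every pole, rank $K$ errors of order $K^{-\gamma}$ with $\gamma>\alpha$ imply local Sobolev regularity of every order below $\gamma(1+2\alpha)/(1+2\gamma)$ on the punctured disk. This exponent is optimal for $\alpha>0$.

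## 1. Introduction

Low rank approximation is the basis of software for computing with functions on rectangles [10], the sphere [11], and the disk [15]. On the disk, Wilber, Townsend, and Wright [15] store a function as a sum of $K$ products $c_j(\rho)r_j(\theta)$. The cost of their algorithms is governed by $K$, and their weighted singular value decomposition (SVD) gives the smallest $L^2$ error that any such sum can achieve.

The required rank depends on where the pole is placed. A radial function has rank one about its own center, however rapidly it oscillates. We ask how common this good fortune can be: *about how many poles can an oscillatory or rough function have low numerical rank?*

In Cartesian coordinates there is no restriction of this kind. The function $e^{-|x|^2+i\xi\cdot x}$ has rank one for every origin, every orientation of the axes, and every frequency $\xi$. Polar coordinates behave differently. Let $\sigma_j(f;b)$ denote the weighted singular values of $f$ on the unit disk centered at $b$. We show that

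$$
\int_{\mathbb R^2}\sum_{j\ge1}\sigma_j(f;b)^4\,db\le C\,\frac{(\log\lambda)^3}{\lambda}\,\|f\|_4^4 \tag{1.1}
$$

for every $f\in L^4(\mathbb R^2)$ whose Fourier transform vanishes on $|\xi|<\lambda$, where $\lambda\ge2$. There are three consequences.

1. If also $\|f\|_4\le1$, the poles about which rank $K$ captures a fixed amount of energy have area at most of order $K/\lambda$, up to logarithms. A circular wave attains the order $K/\lambda$ for every $1\le K\le\lambda$.
2. A solution of the Helmholtz equation with wavenumber $\lambda$, whose local $L^4$ and $L^2$ norms are comparable, needs rank at least of order $\lambda/(\log\lambda)^3$ about most poles. This holds even for a relative error of $1/2$.
3. For a Hölder function and almost every pole, convergence faster than the Hölder rate forces additional Sobolev smoothness. In particular, if $f\in C^\alpha$ is nowhere smoother than order $\alpha$ in the Sobolev sense, then about almost every pole the SVD has the same convergence exponent as Fourier truncation in $\theta$.

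These results concern best approximations, so they apply to any algorithm, including the structure-preserving Gaussian elimination of [15].

Section 2 reviews related work, and Section 3 proves (1.1). Oscillatory functions are treated in Section 4 and the inverse theorem in Section 5. Each of those two sections ends with an example showing that its exponents are optimal.

## 2. Existing results on rank and the choice of coordinates

We know of no earlier estimate for singular values averaged over the pole. The following work is the closest.

### 2.1. Bounds from smoothness

Smoothness implies decay of singular values, and Griebel and Harbrecht [6] give rates for Sobolev classes. In one fixed coordinate system there is no converse, since the factors of a rank one function can be arbitrarily rough. Theorem 5.1 gives a converse for each individual function, once a null set of poles is removed.

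### 2.2. Adapted coordinates

Trefethen [13] identifies grid alignment and localized features as sources of low rank compression. Tran and Truong [12] bound the rank of a function in a chart that approximately follows its level sets. Our estimate limits how often polar coordinates can be well aligned with a function. Localization enters (1.1) through the $L^4$ norm.

### 2.3. Oscillatory kernels

Engquist and Zhao [5] prove lower bounds on the numerical rank of the Helmholtz Green's function. As in their work, we compare the sums of second and fourth powers of singular values. Their cancellation comes from the phase of a specific kernel. Here the function is arbitrary, and cancellation comes from moving the pole.

### 2.4. Multilinear smoothing inequalities

The left side of (1.1) is an integral over isosceles trapezoids. Its discrete relative is the bisector energy of Lund, Sheffer, and de Zeeuw [8]. Inequalities that gain a small power of the frequency are known for other multilinear forms, including quadrilinear forms in functions of one variable [2] and averages along curved corners [3, 7]. We do not use those results.

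Our proof does use two established ideas: the wave packet transform of Córdoba and Fefferman [4], and the estimation of sublevel sets by oscillatory integrals, as in Carbery, Christ, and Wright [1].

## 3. Singular values averaged over the pole

We identify $\mathbb R^2$ with $\mathbb C$ and write $x\cdot y=\operatorname{Re}(\bar xy)$ and $x\times y=\operatorname{Im}(\bar xy)$. The open unit disk centered at $b$ is $D_b$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. In this section, constants depend only on fixed cutoff functions.

### 3.1. The weighted SVD about a pole

For $f\in L^2(D_b)$, the weighted SVD of [15, Section 4.5] is

$$
F_b(\theta,\rho):=f(b+\rho e^{i\theta})=\sum_{j\ge1}\sigma_j(f;b)\,u_j(\rho)v_j(\theta).
$$

The $u_j$ are orthonormal for $\rho\,d\rho$ on $[0,1]$, and the $v_j$ are orthonormal for $d\theta$. We have $\sum_j\sigma_j(f;b)^2=\|f\|^2_{L^2(D_b)}$, and the error of a best rank $K$ approximation is

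$$
e_K(f;b)=\Big(\sum_{j>K}\sigma_j(f;b)^2\Big)^{1/2}.
$$

A rank $K$ approximant on a larger domain, such as the doubled domain of [15], restricts to one on $D_b$. Lower bounds for $e_K$ therefore cover those approximants as well.

Define

$$
\|f\|_{[b]}=\Big(\sum_j\sigma_j(f;b)^4\Big)^{1/4},\qquad
\mathcal N(f)=\Big(\int\|f\|_{[b]}^4\,db\Big)^{1/4}.
$$

The first quantity is the Schatten 4-norm of the kernel $F_b$; see [9]. It satisfies the triangle inequality, and it does not increase when the kernel is multiplied by a function of one variable that is bounded by one. Moreover,

$$
\|f\|_{[b]}^4=\iint\Big|\int_0^1F_b(\theta,\rho)\overline{F_b(\theta',\rho)}\,\rho\,d\rho\Big|^2d\theta\,d\theta'. \tag{3.1}
$$

Since $\|f\|_{[b]}\le\|f\|_{L^2(D_b)}$, we always have

$$
\mathcal N(f)\le\sqrt\pi\,\|f\|_4. \tag{3.2}
$$

### 3.2. An integral over trapezoids

We first study a smoothly localized version of (3.1). Fix nonnegative functions $w\in C_c^\infty(1/4,2)$ and $\kappa\in C_c^\infty(-1/4,1/4)$, with $w(\rho)=\rho$ on $[1/2,1]$ and $\kappa=1$ on $[-1/8,1/8]$. Set

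$$
\Lambda(f)=\int_{\mathbb R^2}\int_0^{2\pi}\!\!\int\kappa(\phi)\Big|\int f(b+\rho e^{i(\psi+\phi)})\overline{f(b+\rho e^{i(\psi-\phi)})}\,w(\rho)\,d\rho\Big|^2d\phi\,d\psi\,db .
$$

Until Section 3.5, we assume that $f$ is a Schwartz function with

$$
\operatorname{supp}\hat f\subset\{|\xi-\xi_0|\le\lambda/10\},\qquad|\xi_0|=\lambda, \tag{3.3}
$$

and that $\lambda$ is large. We write $\delta=\lambda^{-1/2}$.

Expanding the square produces $f(x)f(x')\overline{f(y)f(y')}$, where

$$
x=b+\rho e^{i(\psi+\phi)},\quad x'=b+\rho'e^{i(\psi-\phi)},\quad
y=b+\rho e^{i(\psi-\phi)},\quad y'=b+\rho'e^{i(\psi+\phi)}.
$$

The segments $xx'$ and $yy'$ are the diagonals of an isosceles trapezoid. We pair the factors along the diagonals, because the frequencies of $f(x)$ and $f(x')$ then add rather than cancel.

Introduce the variables

$$
X=(\rho-\rho')\cos\phi,\qquad Y=(\rho+\rho')\sin\phi,\qquad v=\frac1{(\rho+\rho')\cos\phi}.
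$$

This change of variables is a diffeomorphism near the support of the cutoffs. Hence $\kappa(\phi)w(\rho)w(\rho')\,d\rho\,d\rho'd\phi=a(X,Y,v)\,dX\,dY\,dv$, where $a$ is smooth and compactly supported in $\{X^2+Y^2<16,\ v>0\}$. Direct calculation gives

$$
x-x'=e^{i\psi}(X+iY),\qquad y-y'=e^{i\psi}(X-iY),\qquad
\frac{x+x'}2-\frac{y+y'}2=ie^{i\psi}XYv .
$$

For a function $U(x,x')$, put $z=(x+x')/2$ and $h=x-x'$, and let $\hat U(\omega,h)$ be its unitary Fourier transform in $z$. Let $\Phi(x,x')=f(x)f(x')$. By (3.3), $\hat\Phi$ is supported in $\lambda\le|\omega|\le3\lambda$.

Write $X+iY=re^{i\eta}$ and apply Plancherel's theorem in $b$. This gives $\Lambda(f)=B(\Phi,\Phi)$, where

$$
B(U,U')=\int_{\lambda\le|\omega|\le3\lambda}\int_0^4\iint
M\,\hat U(\omega,re^{i(\psi+\eta)})\,\overline{\hat U'(\omega,re^{i(\psi-\eta)})}\;d\psi\,d\eta\;r\,dr\,d\omega . \tag{3.4}
$$

Both angles range over $\mathbb R/2\pi\mathbb Z$, and

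$$
M=A(r\cos\eta,r\sin\eta,\tau),\qquad
\tau=-\tfrac12|\omega|r^2\sin\tilde\psi\,\sin2\eta,\qquad\tilde\psi=\psi-\arg\omega .
$$

Here $A(X,Y,\tau)=\int e^{i\tau v}a(X,Y,v)\,dv$. The function $A$ and its derivatives are $O((1+|\tau|)^{-2})$.

### 3.3. A dyadic decomposition

Since $M$ is bounded, the part of $B(\Phi,\Phi)$ with $r<4\delta$ is at most a constant times

$$
\iint_{|x-x'|<4\delta}|f(x)|^2|f(x')|^2\,dx\,dx'\lesssim\lambda^{-1}\|f\|_4^4 . \tag{3.5}
$$

We divide the remaining part in three ways.

- **Length.** Restrict to $R\le r<2R$, where $R=4\delta,8\delta,\dots$ and $R\le4$.
- **Degeneracy.** Let $d^2=\sin^2\tilde\psi+\sin^22\eta$ and $\beta_0=\delta/R$. Fix a smooth function $\chi_0$ equal to one on $[0,1]$ and zero on $[4,\infty)$. Use the cutoff $\chi_0(d^2/\beta^2)$ for $\beta=\beta_0$, and the cutoffs $\chi_0(d^2/\beta^2)-\chi_0(4d^2/\beta^2)$ for $\beta=2\beta_0,4\beta_0,\dots,2$. On each piece $d\le2\beta$, and $d\ge\beta/2$ unless $\beta=\beta_0$.
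- **Type.** Use a fixed smooth partition of unity in $\eta$ to arrange that $|\cos\eta|\ge1/2$ (type I) or $|\sin\eta|\ge1/2$ (type II).

There are $O((\log\lambda)^2)$ pieces. Fix one of them, with multiplier $M_*$ and form $B_*$, and put

$$
Q=\lambda R^2,\qquad L=\lambda R\beta .
$$

Then $Q\beta^2\ge1$ and $L\ge\lambda^{1/2}$.

With $D=-i\nabla_x$ and $D'=-i\nabla_{x'}$, define

$$
T_0=I,\qquad
T_1=\begin{cases}L^{-1}\,h\times(D+D')&\text{for type I},\\ L^{-1}\,h\cdot(D+D')&\text{for type II},\end{cases}
\qquad T_2=L^{-1}\,h\times(D-D').
$$

The next lemma shows that these operators can be inserted into $B_*$ at no cost.

**Lemma 3.1.** *For Schwartz functions $U,U'$ and $i,j\in\{0,1,2\}$,*

$$
|B_*(T_iU,T_jU')|\lesssim(Q\beta)^{-1}\|U\|_2\|U'\|_2 .
$$

*Proof.* Fix $\omega$ and $r$. Let $k(\psi,\eta)$ equal $(1+|\tau|)^{-2}$ on the support of the cutoffs and zero elsewhere. On that support, the first derivatives of $\tau$ in $(\psi,\eta)$ are $O(Q\beta)$ and the second derivatives are $O(Q)$. Derivatives of the cutoffs of order $n\le2$ are $O(\beta^{-n})$. Since $Q\beta^2\ge1$ and $\beta\le2$, we obtain

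$$
|\partial_{\psi,\eta}^{\,n}M_*|\lesssim(Q\beta)^nk,\qquad n=0,1,2. \tag{3.6}
$$

We also have

$$
\sup_\vartheta\int k(\vartheta\pm\eta,\eta)\,d\eta\lesssim(Q\beta)^{-1}. \tag{3.7}
$$

For $\beta=\beta_0$, this holds because the integrand is supported on a set of length $O(\beta_0)$, and $\beta_0=(Q\beta_0)^{-1}$. For $\beta>\beta_0$, one of $|\sin\tilde\psi|$ and $|\sin2\eta|$ is at least $\beta/4$. Thus

$$
k\lesssim(1+Q\beta|\sin\tilde\psi|)^{-2}+(1+Q\beta|\sin2\eta|)^{-2},
$$

and integration gives (3.7). The Cauchy–Schwarz inequality with weight $k$ now proves the case $i=j=0$.

In (3.4), the operator $T_1$ acts as multiplication by $(h\times\omega)/L$ or $(h\cdot\omega)/L$, where $h=re^{i(\psi\pm\eta)}$. For type I we have $|\sin\eta|\le|\sin2\eta|$, so

$$
|h\times\omega|=r|\omega|\,|\sin(\tilde\psi\pm\eta)|\lesssim L .
$$

For type II we have $|\cos\eta|\le|\sin2\eta|$, and in the same way $|h\cdot\omega|\lesssim L$. Thus $T_1$ contributes a bounded factor.

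The operator $T_2$ is $-2i/L$ times differentiation in $\arg h$. We transfer it to $M_*$ by integrating by parts. For the first argument we use $(\partial_\psi+\partial_\eta)/2$, and for the second we use $(\partial_\psi-\partial_\eta)/2$. Each of these annihilates the other argument. By (3.6), each transfer costs a factor $O(Q\beta/L)=O(R)=O(1)$. Applying (3.7) again completes the proof. ∎

### 3.4. Wave packets

The squared norm of $\Phi$ on the shell $R\le|h|\le2R$ is $O(R^2\|f\|_4^4)$. Inserting this directly into Lemma 3.1 would lose a factor $1/\beta$. We recover that factor by writing most of $\Phi$ in terms of $T_1$ and $T_2$. The gain comes from the following estimate.

**Lemma 3.2.** *Fix a real function $\zeta\in C_c^\infty(0,\infty)$. For $n\in\mathbb Z$ and $R>0$, convolution with $\zeta(|h|/R)e^{in\arg h}$ has norm $O(R^2/(1+|n|))$ on $L^2(\mathbb R^2)$.*

*Proof.* By scaling, take $R=1$, and call the kernel $J$. For every $\xi$,

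$$
|\hat J(\xi)|^2\lesssim\int\Big|\int J(h+u)\overline{J(h)}\,dh\Big|\,du,
$$

where $u$ ranges over a bounded set. On the support of the inner integrand, the gradient of $\arg(h+u)-\arg h$ has length

$$
\Big|\frac1{h+u}-\frac1h\Big|=\frac{|u|}{|h|\,|h+u|}\asymp|u|,
$$

and all higher derivatives are $O(|u|)$. Three integrations by parts bound the inner integral by $C(1+|n||u|)^{-3}$. Hence $|\hat J(\xi)|^2\lesssim(1+|n|)^{-2}$. ∎

**Lemma 3.3.** *There are Schwartz functions $U_0,U_1,U_2$ such that $\Phi=U_0+T_1U_1+T_2U_2$ on the shell $R\le|h|\le2R$, and*

$$
\sum_{i=0}^2\|U_i\|_2^2\lesssim R^2\beta\,(\log\lambda)\,\|f\|_4^4 .
$$

*Proof.* **Step 1: The wave packet transform.** Fix a smooth window $g$, supported in the unit disk, with $\|g\|_2=1$. Set

$$
g_{p,\xi}(x)=\frac1{2\pi\delta}\,g\Big(\frac{x-p}\delta\Big)e^{i\xi\cdot x},\qquad Vf(p,\xi)=\langle f,g_{p,\xi}\rangle .
$$

By Plancherel's theorem, $q(p)=\int|Vf(p,\xi)|^2d\xi$ is the convolution of $|f|^2$ with a probability density. Hence $V$ is an isometry and

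$$
\|q\|_2\le\|f\|_4^2 . \tag{3.8}
$$

Let $\mathcal S=(V\otimes V)^*$, so that $\mathcal SG=\int G\;g_{p,\xi}\otimes g_{p',\xi'}\,dp\,d\xi\,dp'd\xi'$. Then $\|\mathcal S\|\le1$ and $\Phi=\mathcal S(Vf\otimes Vf)$. The analogous operator formed with any other two fixed windows is also bounded, uniformly in $\delta$.

Since $R\ge4\delta$, only packets with $R/2\le|p-p'|\le3R$ meet the shell. Restrict $Vf\otimes Vf$ to these packets and split the result as $G+G^{\rm out}$. Here $G$ is the part where both $\xi$ and $\xi'$ lie in $\Gamma=\{\lambda/2\le|\xi|\le2\lambda\}$.

**Step 2: Frequencies outside $\Gamma$.** Up to a constant and a unimodular factor, $Vf(\cdot,\xi)$ is obtained from $f$ by the Fourier multiplier $\nu\mapsto\delta\,\overline{\hat g(\delta(\nu-\xi))}$. By (3.3), we may cut this multiplier off smoothly to $|\nu-\xi_0|\le\lambda/5$.

If $\xi\notin\Gamma$, then $|\nu-\xi|\gtrsim\lambda+|\xi|$ on that disk. Since $\hat g$ is a Schwartz function, the multiplier and its scaled derivatives $(\lambda\partial_\nu)^j$ are $O(\delta[\delta(\lambda+|\xi|)]^{-2})$ for each $j$. The $L^1$ norm of its convolution kernel obeys the same bound. Therefore

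$$
\Big\|\int_{\xi\notin\Gamma}|Vf(\cdot,\xi)|^2d\xi\Big\|_2
\le\int_{\xi\notin\Gamma}\|Vf(\cdot,\xi)\|_4^2\,d\xi\lesssim\lambda^{-1}\|f\|_4^2 .
$$

Young's inequality, (3.8), and $\beta\ge\delta/4$ give

$$
\|G^{\rm out}\|_2^2\lesssim R^2\lambda^{-1}\|f\|_4^4\lesssim R^2\beta\|f\|_4^4 . \tag{3.9}
$$

**Step 3: The decomposition.** For $i=1,2$, let $t_i$ be the real function obtained from $T_i$ by replacing $h,D,D'$ with $p-p',\xi,\xi'$. Put

$$
W=1+t_1^2+t_2^2,\qquad G_0=G/W,\qquad G_i=t_iG/W .
$$

Then $G=G_0+t_1G_1+t_2G_2$, and $|G_i|\le|G|W^{-1/2}$ for $i=0,1,2$.

By the product rule, $L(T_i-t_i)(g_{p,\xi}\otimes g_{p',\xi'})$ is a sum of a bounded number of packets with the same parameters and other fixed windows. Their coefficients are

$$
O\big(1+\delta|\xi|+\delta|\xi'|+|p-p'|/\delta\big),
$$

which is $O(\lambda^{1/2})$ on the support of $G$. Since $L\ge\lambda^{1/2}$,

$$
\|T_i\mathcal SG_i-\mathcal S(t_iG_i)\|_2\lesssim\|G_i\|_2 .
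$$

Define $U_i=\mathcal SG_i$ for $i=1,2$, and

$$
U_0=\mathcal SG^{\rm out}+\mathcal SG_0+\sum_{i=1}^2\big(\mathcal S(t_iG_i)-T_i\mathcal SG_i\big).
$$

These are Schwartz functions because $Vf$ decays rapidly. The required identity holds on the shell, and

$$
\sum_i\|U_i\|_2^2\lesssim\|G^{\rm out}\|_2^2+\int\frac{|G|^2}W . \tag{3.10}
$$

**Step 4: A relation between three angles.** On the support of $G$, the complex numbers $u=\xi\,\overline{(p-p')}$ and $u'=\xi'\,\overline{(p-p')}$ have modulus comparable to $\lambda R$. For both types, $Lt_2=\operatorname{Im}(u-u')$.

For type I, $Lt_1=\operatorname{Im}(u+u')$, and we use $|\operatorname{Im}(uu')|\le|u||\operatorname{Im}u'|+|u'||\operatorname{Im}u|$. For type II, $L(t_1+it_2)=u+\overline{u'}$, and we use $\operatorname{Im}(uu')=\operatorname{Im}\big((u+\overline{u'})u'\big)$. In either case,

$$
|\operatorname{Im}(uu')|\lesssim\lambda RL\,(|t_1|+|t_2|).
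$$

Let $\Theta=\arg(uu')=\arg\xi+\arg\xi'-2\arg(p-p')$. Then $|\sin\Theta|\lesssim\beta(|t_1|+|t_2|)$, so

$$
\frac1W\lesssim\frac{\beta^2}{\beta^2+\sin^2\Theta}=\sum_{n\in\mathbb Z}c_ne^{2in\Theta},\qquad
c_n=\frac{\beta}{\sqrt{1+\beta^2}}\big(\sqrt{1+\beta^2}-\beta\big)^{2|n|}. \tag{3.11}
$$

This is the Fourier series of a Poisson kernel. Since $\beta\le2$, we have $0<c_n\le\beta e^{-c\beta|n|}$ for an absolute constant $c>0$.

**Step 5: Summation.** The majorant in (3.11) is positive. After inserting it in (3.10), we may therefore extend the integration to all $\xi,\xi'$. We may also replace the restriction on $p-p'$ by a factor $\zeta(|p-p'|/R)$, where $\zeta\in C_c^\infty(0,\infty)$ is nonnegative and equals one on $[1/2,3]$.

Put $q_n(p)=\int|Vf(p,\xi)|^2e^{2in\arg\xi}\,d\xi$, so that $|q_n|\le q$. By Lemma 3.2 and (3.8),

$$
\begin{aligned}
\int\frac{|G|^2}W
&\lesssim\sum_nc_n\Big|\iint q_n(p)q_n(p')\,\zeta\Big(\frac{|p-p'|}R\Big)e^{-4in\arg(p-p')}\,dp\,dp'\Big|\\
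&\lesssim R^2\|f\|_4^4\sum_n\frac{\beta e^{-c\beta|n|}}{1+|n|}
\;\lesssim\;R^2\beta\log(4/\beta)\,\|f\|_4^4 .
\end{aligned}
$$

Since $\beta\ge\delta/4$, the lemma follows from (3.9) and (3.10). ∎

### 3.5. The main estimate

We can now combine the pieces and remove the restriction (3.3).

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. If $\lambda\ge2$, $f\in L^4(\mathbb R^2)$, and $\hat f$ vanishes on $|\xi|<\lambda$, then*

$$
\int_{\mathbb R^2}\sum_{j\ge1}\sigma_j(f;b)^4\,db\le C\,\frac{(\log\lambda)^3}{\lambda}\,\|f\|_4^4 .
$$

*Proof.* Write $E(\mu)=\mu^{-1}\log^3(2+\mu)$. First let $f$ be a Schwartz function satisfying (3.3). Each form $B_*$ depends only on the values of its arguments on the corresponding shell. Lemmas 3.1 and 3.3 therefore give

$$
|B_*(\Phi,\Phi)|\lesssim\frac{R^2\beta\log\lambda}{\lambda R^2\beta}\|f\|_4^4=\frac{\log\lambda}\lambda\|f\|_4^4 .
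$$

Summing the $O((\log\lambda)^2)$ pieces and adding (3.5), we obtain

$$
\Lambda(f)\lesssim E(\lambda)\|f\|_4^4 . \tag{3.12}
$$

Hölder's inequality gives $\Lambda(f)\lesssim\|f\|_4^4$, so (3.12) holds under (3.3) for every $\lambda>0$, large or not.

Let $\mathcal N_t(f)$ be defined like $\mathcal N(f)$, but with the kernels restricted to $t/2\le\rho\le t$. Divide the circle into a bounded number of arcs of length at most $1/4$. On each arc, apply (3.1) with the weight $w$ in place of $\rho$, and substitute $\theta,\theta'=\psi\pm\phi$. Restricting to $1/2\le\rho\le1$ and using the triangle inequality gives $\mathcal N_1(f)^4\lesssim\Lambda(f)$.

For $0<t\le1$, the function $f_t(x)=f(tx)$ satisfies (3.3) at frequency $t\lambda$. Hence

$$
\mathcal N_t(f)^4=t^6\mathcal N_1(f_t)^4\lesssim t^4E(t\lambda)\|f\|_4^4\le t^3E(\lambda)\|f\|_4^4 .
$$

Summing $\mathcal N_t(f)$ over $t=1,\frac12,\frac14,\dots$ yields $\mathcal N(f)\lesssim E(\lambda)^{1/4}\|f\|_4$.

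Now let $f$ be as in the theorem. A smooth dyadic partition of unity in frequency writes $f$ as an $L^4$-convergent sum, with a bounded number of terms for each $j\ge0$. Each term has $L^4$ norm $O(\|f\|_4)$ and satisfies (3.3) at a frequency comparable to $2^j\lambda$. It is an $L^4$ limit of Schwartz functions with spectrum in the same disk, so the preceding bound applies to it by (3.2). Finally, $\sum_{j\ge0}E(2^j\lambda)^{1/4}\lesssim E(\lambda)^{1/4}$. ∎

## 4. The numerical rank of oscillatory functions

### 4.1. The set of good poles

A best rank $K$ approximation about $b$ captures the energy

$$
\|f\|_{L^2(D_b)}^2-e_K(f;b)^2=\sum_{j\le K}\sigma_j(f;b)^2\le K^{1/2}\|f\|_{[b]}^2 . \tag{4.1}
$$

Theorem 3.4 and Chebyshev's inequality give the following bound.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4, for every $K\ge1$ and $m>0$,*

$$
\operatorname{area}\Big\{b:\sum_{j\le K}\sigma_j(f;b)^2\ge m^2\Big\}
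\le C\,\frac{K(\log\lambda)^3}{\lambda}\,\frac{\|f\|_4^4}{m^4}.
$$

### 4.2. Solutions of the Helmholtz equation

The global condition on $\hat f$ can be replaced by a local differential equation.

**Corollary 4.2.** *Let $\lambda\ge2$ and $\Omega=\{|x|<3\}$, and let $f\in L^4(\Omega)$ satisfy $\Delta f+\lambda^2f=0$. Then*

$$
\int_{|b|<1}\|f\|_{[b]}^4\,db\lesssim\frac{(\log\lambda)^3}\lambda\|f\|_{L^4(\Omega)}^4 .
$$

*Suppose also that $0<\|f\|_{L^4(\Omega)}\le H\|f\|_{L^2(D_b)}$ for all $|b|<1$. Then the poles $|b|<1$ with $e_K(f;b)\le\frac12\|f\|_{L^2(D_b)}$ have area $O(H^4K(\log\lambda)^3/\lambda)$.*

*Proof.* Choose $\chi\in C_c^\infty(\Omega)$ equal to one on $|x|\le2$. It suffices to bound $\mathcal N(\chi f)$, and by (3.2) we may assume $\lambda\ge8$. We have

$$
(\Delta+\lambda^2)(\chi f)=2\nabla\cdot(f\nabla\chi)-f\Delta\chi .
$$

Apply a smooth frequency cutoff at scale $\lambda$ that equals one on $|\xi|\le\lambda/4$ and is supported in $|\xi|\le\lambda/2$. Dividing by $\lambda^2-|\xi|^2$ shows that this part of $\chi f$ has $L^4$ norm $O(\lambda^{-1}\|f\|_{L^4(\Omega)})$. Use (3.2) for this part and Theorem 3.4 for the rest. The last assertion follows from (4.1). ∎

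For fixed $H$, truncation to $O(\lambda)$ Fourier modes in $\theta$ already achieves relative error $1/2$, by the interior gradient estimate. About most poles, an adaptive method can thus improve on this rank by at most a factor $O((\log\lambda)^3)$.

### 4.3. Near-optimality

A circular wave remains compressible when the pole is displaced by much more than a wavelength. The reason is that the first order effect of the displacement is multiplication by a function of $\theta$ alone.

**Proposition 4.3.** *For each $0<\varepsilon\le1/2$ there is $c>0$ such that the following holds for all large $\lambda$. There is a function $f$, with $\hat f=0$ on $|\xi|<\lambda$ and $\|f\|_4\asymp1$, for which*

$$
\|f\|_{L^2(D_b)}\asymp1,\qquad e_K(f;b)\le\varepsilon\|f\|_{L^2(D_b)}
$$

*whenever $1\le K\le\lambda$ and $|b|\le c(K/\lambda)^{1/2}$. Moreover, $\mathcal N(f)^4\gtrsim\lambda^{-1}\log\lambda$.*

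*Proof.* Let $u(x)=\chi(|x|)e^{4i\lambda|x|}$, where $\chi\in C_c^\infty(1/4,3/4)$ and $\|u\|_2=1$. Integration by parts shows that $\hat u=O(\lambda^{-n})$ on $|\xi|\le2\lambda$, for every $n$. Smoothly removing the low frequencies gives a function $f$ with the required spectrum, and $f-u=O(\lambda^{-1})$ in $L^2$ and $L^4$.

For $|b|\le1/8$, the support of $u$ lies in $D_b$. On this support,

$$
\partial_\theta\big(|b+\rho e^{i\theta}|-b\cdot e^{i\theta}\big)
=b\cdot(ie^{i\theta})\Big(\frac\rho{|b+\rho e^{i\theta}|}-1\Big)=O(|b|^2).
$$

Multiplying the kernel of $u$ by $e^{-4i\lambda\,b\cdot e^{i\theta}}$ leaves its singular values unchanged. The resulting kernel has $\theta$-derivative $O(|b|+\lambda|b|^2)$. Truncating its Fourier series to at most $K$ modes gives

$$
e_K(u;b)\lesssim\frac{|b|+\lambda|b|^2}K .
$$

The first assertion follows when $c$ is small and $\lambda$ is large.

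For $c\lambda^{-1/2}\le|b|\le c/2$, take $K=\lceil\lambda|b|^2/c^2\rceil$ in (4.1). This gives $\|f\|_{[b]}^4\gtrsim(\lambda|b|^2)^{-1}$, and integration proves the last assertion. ∎

Thus the factor $K/\lambda$ in Corollary 4.1 is optimal for all $1\le K\le\lambda$, and Theorem 3.4 requires at least one logarithm.

## 5. An inverse theorem for low rank approximation

For $\alpha>0$, let $C^\alpha$ denote the Hölder–Zygmund space, which is the usual Hölder space when $\alpha$ is not an integer. For $\alpha=0$, we use the same symbol for $L^\infty$. Let $P_\lambda$, $\lambda=2,4,8,\dots$, be smooth self-adjoint Littlewood–Paley operators with multipliers supported in $\lambda/2\le|\xi|\le2\lambda$.

We use three standard facts [14]. If $u\in C^\alpha$, then $\|P_\lambda u\|_\infty\lesssim\lambda^{-\alpha}$. If $u\in H^t$, then $\|P_\lambda u\|_2\lesssim\lambda^{-t}$. Conversely, the latter bound for $u\in L^2$ implies $u\in H^{t'}$ for all $t'<t$. In this section, constants may depend on everything except $\lambda$ and $K$.

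### 5.1. Convergence implies smoothness

For $\gamma>\alpha$, define

$$
s=\frac{\gamma(1+2\alpha)}{1+2\gamma},\qquad\text{so that}\qquad s>\alpha,\qquad\frac s\gamma=1+2\alpha-2s . \tag{5.1}
$$

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be open, $\alpha\ge0$, and $f\in C^\alpha_{\rm loc}(\Omega)$. For almost every $b$ with $\overline{D_b}\subset\Omega$, the following holds. If $e_K(f;b)=O(K^{-\gamma})$ for some $\gamma>\alpha$, then $f\in H^t_{\rm loc}(D_b\setminus\{b\})$ for every $t<s$, where $s$ is given by (5.1).*

*Proof.* **Step 1: The exceptional poles.** Choose a countable family of real cutoffs $\chi\in C_c^\infty(\Omega)$ such that, for each point of $\Omega$, there are members with arbitrarily small support that equal one near the point. For each $\chi$, put

$$
g_\lambda=\chi P_\lambda^2(\chi f),\qquad\text{so that}\qquad\|P_\lambda(\chi f)\|_2^2=\langle f,g_\lambda\rangle .
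$$

Since $\hat\chi$ decays rapidly, a smooth projection of $g_\lambda$ onto $|\xi|\le\lambda/4$ has $L^4$ norm $O(\lambda^{-n})$ for every $n$. By Theorem 3.4 and (3.2), for every $\varepsilon>0$,

$$
\mathcal N(g_\lambda)\lesssim\lambda^{-1/4+\varepsilon}\|g_\lambda\|_4+\lambda^{-n}.
$$

The sum $\sum_\lambda\lambda^{-4\varepsilon}\|g_\lambda\|_{[b]}^4/\mathcal N(g_\lambda)^4$, with vanishing terms omitted, is integrable in $b$. It is therefore finite almost everywhere. Outside a single null set of poles, it follows that

$$
\|g_\lambda\|_{[b]}\lesssim\lambda^{-1/4+2\varepsilon}\|g_\lambda\|_4+\lambda^{-n} \tag{5.2}
$$

for every $\chi$ in the family, every rational $\varepsilon>0$, and every $n$. Fix such a pole, and suppose that $e_K(f;b)=O(K^{-\gamma})$.

**Step 2: The induction hypothesis.** Suppose that $f\in H^t_{\rm loc}(D_b\setminus\{b\})$ for some $0\le t<s$. This is true for $t=0$. Take a cutoff $\chi$ from the family that is supported in $D_b\setminus\{b\}$. Then $\|g_\lambda\|_2\lesssim\lambda^{-t}$ and $\|g_\lambda\|_\infty\lesssim\lambda^{-\alpha}$, so (5.2) gives

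$$
\|g_\lambda\|_{[b]}\lesssim\lambda^{-1/4-(t+\alpha)/2+2\varepsilon}. \tag{5.3}
$$

Choose $\chi_1\in C_c^\infty(0,1)$ such that $\chi_1(|x-b|)=1$ on the support of $\chi$. Regard

$$
u(\theta,\rho)=\rho\chi_1(\rho)f(b+\rho e^{i\theta}),\qquad G(\theta,\rho)=g_\lambda(b+\rho e^{i\theta})
$$

as functions on the torus $[-\pi,\pi)\times[0,1)$, with measure $d\theta\,d\rho$. Then $\langle f,g_\lambda\rangle=\langle u,G\rangle$. The function $u$ lies in $H^t$ and has rank $K$ error $O(K^{-\gamma})$. Since $\rho$ is bounded below on the support of $\chi$, the $L^2$ and Schatten 4-norms of $G$ are comparable to $\|g_\lambda\|_2$ and $\|g_\lambda\|_{[b]}$.

**Step 3: Removing low frequencies.** Let $\Pi$ be the orthogonal projection onto the Fourier modes of the torus with frequency at most $\lambda^{1-\varepsilon}$ in each variable. If $\varphi$ is such a mode, then $\chi\varphi/\rho$, viewed as a function on the plane, satisfies

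$$
\|P_\lambda^2(\chi\varphi/\rho)\|_2\lesssim\lambda^{-m}\|\chi\varphi/\rho\|_{H^m}\lesssim\lambda^{-m\varepsilon}
$$

for every $m$. Since $\langle G,\varphi\rangle=\langle\chi f,P_\lambda^2(\chi\varphi/\rho)\rangle$ and there are $O(\lambda^2)$ such modes, $\|\Pi G\|_2=O(\lambda^{-n})$ for every $n$.

Put $v=u-\Pi u$. Then

$$
\langle u,G\rangle=\langle v,G\rangle+O(\lambda^{-n}),\qquad\|v\|_2\lesssim\lambda^{-t(1-\varepsilon)} .
$$

The projection $\Pi$ is a tensor product, so the contraction $I-\Pi$ at most doubles rank. The rank $2K$ error of $v$ is therefore $O(K^{-\gamma})$.

**Step 4: The gain.** Truncate the SVD of $v$ after $2K$ terms. By Hölder's inequality for Schatten norms,

$$
|\langle v,G\rangle|\lesssim K^{1/4}\|v\|_2\,\|g_\lambda\|_{[b]}+K^{-\gamma}\|g_\lambda\|_2 .
$$

Take $K=\lceil\lambda^{s/\gamma}\rceil$. Using (5.1) and (5.3), we find

$$
\|P_\lambda(\chi f)\|_2^2\lesssim\lambda^{-(s+3t)/2+(t+2)\varepsilon}+\lambda^{-s-t}.
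$$

The first term dominates because $t<s$. As $\varepsilon$ and $\chi$ are arbitrary, $f\in H^{t'}_{\rm loc}(D_b\setminus\{b\})$ for every $t'<t+(s-t)/4$. Iteration reaches every exponent below $s$. ∎

The theorem determines the convergence exponent for functions that are equally rough everywhere.

**Corollary 5.2.** *Let $\alpha>0$ and $f\in C^\alpha_{\rm loc}(\Omega)$. Suppose there is no $t>\alpha$ for which $f$ belongs to $H^t$ on some nonempty open set. Then, for almost every $b$ with $\overline{D_b}\subset\Omega$, the estimate $e_K(f;b)=O(K^{-\gamma})$ holds if and only if $\gamma\le\alpha$.*

*Proof.* Truncating the Fourier series in $\theta$ gives $e_K(f;b)=O(K^{-\alpha})$, by Jackson's theorem. Theorem 5.1 excludes every $\gamma>\alpha$, since then $s>\alpha$. ∎

An example is the Weierstrass function $\sum_{j\ge1}2^{-j\alpha}\cos(2^jx_1)$. In every Cartesian frame, its first $J$ terms have rank at most $2J$, so its rank $K$ errors on a square decay at least geometrically. About almost every pole, its convergence exponent is exactly $\alpha$.

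### 5.2. Optimality of the exponent

Localized waves do compress well, and they account for the gap between $s$ and $\gamma$.

**Proposition 5.3.** *Let $0<\alpha<\gamma$, and define $s$ by (5.1). There is a compactly supported $f\in C^\alpha(\mathbb R^2)$ such that $e_K(f;b)=O(K^{-\gamma})$ for every $0<|b|<1$, while $f$ is not in $H^t$ near the origin for any $t>s$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(D_0)$. For dyadic $\lambda$, set

$$
\ell_\lambda=\lambda^{\alpha-s},\qquad k_\lambda=\lambda\ell_\lambda^2=\lambda^{s/\gamma},\qquad
u_\lambda(x)=\chi(x/\ell_\lambda)e^{i\lambda x_1},
$$

and let $f=\sum_\lambda\lambda^{-\alpha}u_\lambda$. Since $\ell_\lambda^{-1}\le\lambda^{1/2}$, the derivatives of $u_\lambda$ of order $n$ are $O(\lambda^n)$. Thus $f\in C^\alpha$. It has compact support and is smooth away from the origin.

Fix $0<|b|<1$. The kernel of $u_\lambda$ about $b$ is supported in a rectangle with sides $O(\ell_\lambda)$, on which $\rho-|b|=O(\ell_\lambda)$. After multiplication by $e^{-i\lambda|b|\cos\theta}$, its $n$th derivative in $\theta$ is $O((\lambda\ell_\lambda)^n)$. Fourier truncation on a $\theta$-interval of length $O(\ell_\lambda)$ gives

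$$
e_K(\lambda^{-\alpha}u_\lambda;b)\lesssim\lambda^{-\alpha}\ell_\lambda\,(k_\lambda/K)^n=k_\lambda^{-\gamma}(k_\lambda/K)^n
$$

for every fixed $n$.

Given $K$, approximate each term with $k_\lambda\le K$ using rank $\lceil(Kk_\lambda)^{1/2}\rceil$, and discard the other terms. The numbers $k_\lambda$ grow geometrically, so the total rank is $O(K)$. For $n>2\gamma$, the total error is at most a constant times

$$
\sum_{k_\lambda\le K}k_\lambda^{-\gamma}(k_\lambda/K)^{n/2}+\sum_{k_\lambda>K}k_\lambda^{-\gamma}\lesssim K^{-\gamma}.
$$

Finally, integration by parts gives $\langle u_\mu,u_\lambda\rangle=O(\max(\mu,\lambda)^{-n})$ for $\mu\ne\lambda$ and every $n$. Hence $|\langle f,u_\lambda\rangle|\asymp\lambda^{-s}\ell_\lambda$ for large $\lambda$. The Fourier transform of $u_\lambda$ decays rapidly away from $(\lambda,0)$ on the scale $\ell_\lambda^{-1}$, so $\|u_\lambda\|_{H^{-t}}\lesssim\lambda^{-t}\ell_\lambda$. Therefore $f\notin H^t$ for $t>s$. Since $f$ is smooth away from the origin, the same is true on every neighborhood of the origin. ∎

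## 6. Conclusions

A function that oscillates at frequency $\lambda$, and is not concentrated on a small set, can have numerical rank $K\ll\lambda$ only about a small set of poles. Up to logarithms, the largest possible area of that set is $K/\lambda$. For Hölder functions and almost every pole, the same estimate converts fast low rank convergence into Sobolev smoothness, with an optimal exponent.

The results say nothing about an individual prescribed pole, and a pole placed at a center of symmetry can still be very effective. The best power of the logarithm in Theorem 3.4 lies between one and three, and we have not determined it. The corresponding question for the choice of axis on the sphere [11] is also left open, since our proof uses the Fourier transform in the position of the pole.

## References

1. A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.
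2. M. Christ, *On implicitly oscillatory quadrilinear integrals*, arXiv:2204.03780, 2022.
3. M. Christ, P. Durcik, and J. Roos, *Trilinear smoothing inequalities and a variant of the triangular Hilbert transform*, arXiv:2008.10140, 2020.
4. A. Córdoba and C. Fefferman, *Wave packets and Fourier integral operators*, Comm. Partial Differential Equations, 3 (1978), pp. 979–1005.
5. B. Engquist and H. Zhao, *Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit*, Comm. Pure Appl. Math., 71 (2018), pp. 2220–2274.
6. M. Griebel and H. Harbrecht, *Approximation of bi-variate functions: singular value decomposition versus sparse grids*, IMA J. Numer. Anal., 34 (2014), pp. 28–54.
7. M. Hsu and F. Y.-H. Lin, *Smoothing inequalities for corner-type bilinear averages: geometric characterization and applications*, arXiv:2410.15791, 2024.
8. B. Lund, A. Sheffer, and F. de Zeeuw, *Bisector energy and few distinct distances*, arXiv:1411.6868, 2014.
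9. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.
10. A. Townsend and L. N. Trefethen, *An extension of Chebfun to two dimensions*, SIAM J. Sci. Comput., 35 (2013), pp. C495–C518.
11. A. Townsend, H. Wilber, and G. B. Wright, *Computing with functions in spherical and polar geometries I. The sphere*, SIAM J. Sci. Comput., 38 (2016), pp. C403–C425.
12. H. Tran and D. P. Truong, *The coordinate dependence of numerical rank: charts adapted to level sets*, arXiv:2611.28998, 2026.
13. L. N. Trefethen, *Cubature, approximation, and isotropy in the hypercube*, SIAM Rev., 59 (2017), pp. 469–491.
14. H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.
15. H. Wilber, A. Townsend, and G. B. Wright, *Computing with functions in spherical and polar geometries II. The disk*, SIAM J. Sci. Comput., 39 (2017), pp. C238–C262; arXiv:1604.03061.
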